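\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\Act}{\mathit{Act}}
\newcommand{\arch}{\mathcal{A}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\opt}[1]{\xrightarrow{(#1)}}
\newcommand{\past}[1]{{\downarrow}#1}
\newcommand{\view}{\mathit{view}}

\title{Decomposing Monolithic Processes without Introducing Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Components that jointly implement a monolithic process can coordinate by hidden communication, but this may introduce divergence.
We determine when a finite-state process can be decomposed over a given architecture modulo divergence-preserving branching bisimilarity.
If hidden communication connects all components, then a decomposition exists exactly when each state of the minimised process passes a local test, and finite components always suffice.
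This covers non-determinism, internal steps, multi-actions, and both handshakes and message passing.
For such architectures and explicitly given processes, the problem is polynomial for two interleaved components, NP-complete for any fixed number of at least three components, and NEXPTIME-complete in general.
For deterministic processes without internal steps, under interleaving and with one location per action, we remove the connectivity assumption.
This extends Zielonka's theorem to architectures with hidden channels.
Finally, we show that, when simultaneous actions are observable, synchronisation of $r+1$ components is strictly more expressive than synchronisation of $r$ components.
\end{abstract}

\section{Introduction}

Before a specification is analysed with the mCRL2 toolset, its parallel structure is flattened into a single monolithic process.
The \emph{cleave} of Laveaux and Willemse~\cite{LW20} goes in the opposite direction.
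It splits such a process into two components whose composition is strongly bisimilar to it.
Some actions are performed independently by one component, and the others require both.
Two of the issues that their work leaves open are decomposition into more components and the use of divergence-preserving branching bisimilarity, which abstracts from hidden steps but not from livelocks.

Behind both issues lies the question of which decompositions exist at all.
Suppose that we prescribe which components take part in each action, and which components can communicate invisibly.
For two components with disjoint actions, al~Duhaiby and Groote~\cite{AG19} showed that every process can be decomposed modulo branching bisimilarity, by passing a token back and forth.
The token may be passed forever.
They also showed that for the choice $a+b$ such divergence is unavoidable.
This leaves the problem of characterising the processes for which it can be avoided.

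In this paper we solve that problem for all finite-state processes and all architectures in which hidden communication connects the components.
We show that every obstruction is local.
A decomposition exists iff each state of the minimised process can be implemented for a single round, in which every component moves at most once.
It follows that unbounded data in the components never helps, and that the problem is decidable.
We also determine its complexity.
In the two-component setting of~\cite{AG19} the test is confluence, but with three components it is already NP-complete.

In a cleave, synchronised hidden steps are what hampers branching minimisation of the components~\cite{LW20}.
We therefore also ask which hidden channels are needed.
We answer this for deterministic processes without internal steps, under interleaving and with one location per action, by giving a polynomial criterion for every pattern of hidden channels.

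These results concern existence.
Our constructions start from the minimised state space and are free to re-encode its parameters, so they do not by themselves speed up state space exploration.

\paragraph{Related Work.}
Decomposition along a partition of the actions was studied in~\cite{BLB93,AG19}.
Without hidden communication, the classical result is Zielonka's theorem~\cite{Zie87}, of which we use the variant in~\cite{Muk02,SEM03}.
Synthesis of deterministic distributed implementations modulo strong bisimilarity is treated in~\cite{CMT99,Muk02}.
Vogler~\cite{Vog99} implements deterministic asynchronous transition systems by Petri nets with internal transitions, without restricting their locations.

Van Glabbeek, Goltz and Schicke-Uffmann~\cite{GGS13} characterise the plain structural conflict nets that can be implemented by asynchronously communicating components, by the absence of a pattern called $\mathsf{M}$.
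Their theorem holds for a finer equivalence than ours and includes unbounded nets.
Ours includes non-determinism, internal steps, arbitrary multi-actions and prescribed architectures.
Our necessity argument, which inspects a state where hidden activity has stopped, follows~\cite{AG19,GGS13}.
Our protocol is a blocking form of the familiar global snapshot~\cite{CL85}.
A hierarchy of synchronisation primitives, stated in terms of encodings between calculi, appears in~\cite{LV10}.

\paragraph{Outline.}
Section~\ref{sec:prelim} introduces processes and networks.
Section~\ref{sec:decomposition} gives the criterion for connected architectures, and Section~\ref{sec:islands} the criterion for deterministic processes.
Section~\ref{sec:complexity} deals with complexity, Section~\ref{sec:case} applies the criterion to multi-actions, and Section~\ref{sec:conclusion} concludes.
The longer proofs are in the appendices.

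\section{Preliminaries}\label{sec:prelim}

Let $\Act$ be a finite set of visible actions.
A \emph{multi-action} is a finite multi-set over $\Act$.
We write $\tau$ for the empty multi-action and $\alpha|\beta$ for the sum of $\alpha$ and $\beta$.

\subsection{Labelled Transition Systems}

A labelled transition system (LTS) consists of states, an initial state and transitions $s \step{\alpha} s'$ labelled by multi-actions.
We write $s \opt{\alpha} s'$ iff $s \step{\alpha} s'$, or $\alpha=\tau$ and $s=s'$.

\begin{definition}[\cite{GLT09}]
\emph{Divergence-preserving branching bisimilarity}, denoted $\simeq$, is the largest symmetric relation $R$ such that $s \mathrel{R} t$ implies:
\begin{itemize}
\item if $s \step{\alpha} s'$, then a possibly empty $\tau$-path leads from $t$ to some $t''$ with $t'' \opt{\alpha} t'$, $s \mathrel{R} t''$ and $s' \mathrel{R} t'$, and
\item if $s$ has an infinite $\tau$-path of states related to $t$, then $t$ has an infinite $\tau$-path of states related to all states of the former path.
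\end{itemize}
Two LTSs are equivalent iff their initial states are.
\end{definition}

This is an equivalence with the \emph{stuttering property}: if the endpoints of a $\tau$-path are equivalent, then so are all its states~\cite{GLT09}.

By a \emph{process} we mean a finite LTS whose states are reachable and pairwise inequivalent.
Every finite LTS can be minimised to an equivalent process in polynomial time by partition refinement~\cite{GV90}, so this loses no generality.
By stuttering, the only $\tau$-cycles in a process are loops $t \step{\tau} t$.
A state with such a loop is \emph{divergent}.
A process is \emph{deterministic} iff no state has two transitions with the same label, and \emph{$\tau$-free} iff it has no $\tau$-transitions.

Let $f$ map the reachable states of an LTS $C$ to the states of a process $T$.
A transition $p \step{\tau} p'$ is \emph{inert} iff $f(p)=f(p')$.
We call $f$ an \emph{abstraction} iff it preserves the initial state and, for all reachable $p$:
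\begin{description}
\item[A1] if $p \step{\alpha} p'$, then $f(p) \opt{\alpha} f(p')$;
\item[A2] if $f(p) \step{\alpha} t'$ is not a $\tau$-loop, then inert transitions lead from $p$ to some $p''$ with $p'' \step{\alpha} p'$ and $f(p')=t'$;
\item[A3] $p$ has an infinite inert path iff $f(p)$ is divergent.
\end{description}
By A2, an abstraction is surjective.
The following fact is standard.

\begin{lemma}\label{lem:abstraction}
For an LTS $C$ and a process $T$, we have $C \simeq T$ iff there is an abstraction from $C$ to $T$.
\end{lemma}
\begin{proof}
The symmetric closure of the graph of an abstraction satisfies both clauses of the definition.
Conversely, let $f(p)$ be the unique state of $T$ equivalent to $p$.
The first clause gives A1 and, by stuttering, A2.
The second gives A3. \qed
\end{proof}

\subsection{Networks of Communicating Components}

\begin{definition}
An \emph{architecture} $\arch$ consists of:
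\begin{itemize}
\item \emph{components} $1,\ldots,k$;
\item a set of \emph{ports} $(a,L)$, each with a label $a \in \Act \cup \{\tau\}$ and a non-empty \emph{location} $L \subseteq \{1,\ldots,k\}$, which includes $(\tau,\{i\})$ for every $i$;
\item a set of undirected \emph{links} between components;
\item a \emph{width} $\mu$ with $1 \leq \mu \leq k$.
\end{itemize}
Ports labelled $\tau$ are \emph{hidden}.
Two components are \emph{neighbours} iff they are linked or belong to the location of a common hidden port.
The connected classes of this relation are the \emph{islands}, and $\arch$ is \emph{connected} iff it has one island.
\end{definition}

Ports provide synchronisation and links provide asynchronous message passing.
The width bounds how many things can happen at once.
Width $1$ is interleaving, which the cleave enforces by tags.
Width $k$ gives the multi-actions of parallel composition in mCRL2.

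\begin{definition}
A \emph{network} over $\arch$ gives each component a set of local states, an initial local state and a mailbox, which is an initially empty multi-set of messages.
It also has a set of \emph{rules}.
A rule belongs to a port $(a,L)$ and specifies a source and a target local state for each member of $L$.
It may remove finitely many specified messages from the mailboxes of $L$, and add finitely many to mailboxes of components linked to a member of $L$.
It is \emph{enabled} iff its source states and the messages to be removed are present.
\end{definition}

A global state consists of all local states and mailboxes.
Let $J$ be a set of rules that are enabled in global state $p$ and have pairwise disjoint locations.
These rules consume disjoint resources, so they can be fired in any order and grouping, always with the same result $p \cdot J$.
Let $\ell(J)$ be the multi-set of their visible labels.
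If $1 \leq |J| \leq \mu$, then $J$ is a \emph{step}.
The \emph{composition} of the network is the LTS with a transition $p \step{\ell(J)} p \cdot J$ for each step $J$.
A network is \emph{finite} iff it has finitely many local states, rules and reachable global states.

A finite network without messages can be written in the algebra of~\cite{LW20}.
Give every participant of every rule a fresh action, let one participant also perform the visible action, allow precisely the multi-actions that form steps, and hide the fresh actions.

\section{Decomposition}\label{sec:decomposition}

\begin{definition}
A \emph{decomposition} of a process $T$ over $\arch$ is a network over $\arch$ whose composition is equivalent to $T$ under $\simeq$.
\end{definition}

\begin{example}\label{ex:running}
Take two components, width $1$ and visible ports $(a,\{1\})$ and $(b,\{2\})$.
Consider the processes
\[
\mathit{Alt} = a.b.\mathit{Alt}, \qquad \mathit{Choice} = a+b, \qquad \mathit{Abort} = a.b + b.a + \tau .
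\]
Given the hidden port $(\tau,\{1,2\})$, we can decompose $\mathit{Alt}$ by handing over a token after each action.
For $\mathit{Choice}$ the token must also move when no action has occurred, which introduces divergence.
We return to $\mathit{Abort}$ below.
\end{example}

\subsection{Menus}

In a non-divergent state the hidden activity of a decomposition has to stop.
All transitions must then be on offer together, and offers at disjoint locations cannot exclude each other.
The next definition records such offers, along with the outcome of accepting any compatible set of them.

\begin{definition}
A \emph{menu} for a state $t$ of $T$ is a pair $(E,F)$.
Here $E$ is a finite set of \emph{events}, each assigned to a port.
A \emph{configuration} is a set of events with pairwise disjoint locations, and $F$ maps configurations to states of $T$ such that $F(\emptyset)=t$ and:
\begin{description}
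\item[M1] $F(J) \opt{\ell(K)} F(J \cup K)$ whenever $J \cup K$ is a configuration, $J \cap K = \emptyset$ and $1 \leq |K| \leq \mu$;
\item[M2] $F(\{e\}) \neq t$ for every event $e$ at a hidden port.
\end{description}
The menu \emph{covers} $t \step{\alpha} t'$ iff some configuration $K$ with $1 \leq |K| \leq \mu$ has $\ell(K)=\alpha$ and $F(K)=t'$.
\end{definition}

\begin{definition}
A process is \emph{locally decomposable} over $\arch$ iff:
\begin{itemize}
\item each non-divergent state has one menu that covers all its transitions, and
\item each transition of a divergent state, other than its $\tau$-loop, is covered by some menu.
\end{itemize}
\end{definition}

Restricting a menu to a subset of its events yields a menu.
Hence at most $\mu$ events are needed for each transition that is to be covered.

\begin{lemma}\label{lem:necessary}
Over any architecture, a process that has a decomposition is locally decomposable.
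\end{lemma}
\begin{proof}
Let $f$ be an abstraction from the composition to the process.
For a reachable $p$ and a finite set $E$ of rules enabled in $p$, put $F(J)=f(p \cdot J)$.
Then $F(\emptyset)=f(p)$, and M1 follows from A1.

Let $t$ be non-divergent.
By A3, following inert transitions from any preimage of $t$ ends in a preimage $p$ without inert transitions.
By A2, every transition of $t$ is matched by a step of $p$.
Choose one step for each, and let $E$ be their union.
M2 holds because $p$ has no inert transitions.

Let $t$ be divergent, and let $t \step{\alpha} t'$ not be its $\tau$-loop.
By A2 there are a preimage $p$ of $t$ and a step $E$ of $p$ with $\ell(E)=\alpha$ and $f(p \cdot E)=t'$.
Choose these with $|E|$ minimal.
Suppose that a hidden $e \in E$ has $f(p \cdot \{e\})=t$.
Then $E \setminus \{e\}$ is non-empty, as the transition is not the $\tau$-loop, and it is a smaller such step from $p \cdot \{e\}$.
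This is a contradiction, so M2 holds. \qed
\end{proof}

\begin{example}\label{ex:menus}
A menu covering both transitions of $\mathit{Choice}$ would contain an $a$-event and a $b$-event.
By M1, the deadlock reached by $a$ would have a $b$-transition.
This is the impossibility result of~\cite{AG19}.

For $\mathit{Abort}$, the $a$-event and the $b$-event together lead to the deadlock, and the $\tau$-event can be placed at $(\tau,\{1,2\})$.
If that port is replaced by a link, then the $\tau$-event is located at one component and cannot disable the action of the other.
In that case there is no decomposition.
\end{example}

\subsection{Resets}

A menu describes one round only.
To start the next round, the components must learn what has happened, and they must not poll when nothing has.
We first grant them an operation that does this atomically.

A \emph{network with resets} is a network without messages, in which some local states are marked \emph{dirty}, together with a \emph{reset relation} on the tuples of local states of each island.
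We require that in every reachable state, an island has a reset iff one of its members is dirty.
In the composition, a reset is an additional $\tau$-transition that occurs on its own.
An island need not be the location of any port.

\begin{lemma}\label{lem:reset}
Suppose that a finite network with resets over $\arch$ has an abstraction to a process $T$ for which all resets are inert.
Then $T$ has a finite decomposition over $\arch$.
For fixed $k$, its size is polynomial in the size of the given network.
\end{lemma}
\begin{proof}
A dirty component locks itself and reports to a coordinator, which stops the other members of the island, performs the reset and releases them.
Appendix~\ref{app:reset} gives the protocol and verifies it. \qed
\end{proof}

\subsection{The Decomposability Criterion}

\begin{theorem}\label{thm:main}
For a process $T$ and a connected architecture $\arch$, the following are equivalent:
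\begin{enumerate}
\item $T$ has a decomposition over $\arch$, possibly with infinite components;
\item $T$ has a finite decomposition over $\arch$;
\item $T$ is locally decomposable over $\arch$.
\end{enumerate}
For a fixed number of components, the decomposition in (2) can be chosen of size polynomial in that of $T$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:necessary}, only the implication from (3) to (2) remains.
For each non-divergent state, choose a menu covering all its transitions.
For each divergent state, choose the empty menu and a menu for each transition other than the $\tau$-loop.
Use at most $\mu$ events per transition.

We define a network with resets.
Its local states are the chosen menus $M$ and the pairs $(M,e)$ with $e$ an event of $M$.
Pairs and menus of divergent states are dirty.
Each event $e$ of $M$ yields a rule at its port that moves all participants from $M$ to $(M,e)$.
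For a configuration $J$ of $M=(E,F)$, let $\langle M,J \rangle$ be the global state in which the participants of each $e \in J$ are in $(M,e)$ and all other components are in $M$.
If it has a dirty member, it can be reset to $\langle M',\emptyset \rangle$ for every chosen menu $M'$ of $F(J)$.
The network starts in $\langle M_0,\emptyset \rangle$ for a chosen menu $M_0$ of the initial state.
All reachable states then have the form $\langle M,J \rangle$.

Put $f(\langle M,J \rangle)=F(J)$, so that resets are inert.
A1 follows from M1.
For each chosen menu $M'$ of $F(J)$, the state $\langle M,J \rangle$ either equals $\langle M',\emptyset \rangle$ or can be reset to it.
This gives A2.
If $F(J)$ is divergent, then resets can be repeated forever.

Suppose that $t=F(J)$ is not divergent, and let $M'=(E',F')$ be its menu.
An infinite inert path from $\langle M,J \rangle$ would reach $\langle M',\emptyset \rangle$ after at most $k$ steps and at most one reset.
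That state has no reset, so it would have an inert step $K$, consisting of hidden events.
For $e \in K$, conditions M1 and M2 then give a $\tau$-path from $t$ through $F'(\{e\}) \neq t$ back to $F'(K)=t$.
A process has no such cycle.
Hence A3 holds, and Lemma~\ref{lem:reset} applies. \qed
\end{proof}

If all $\tau$-transitions of $T$ are loops, then M1 and M2 exclude hidden events.
For such processes, hidden message passing along a single spanning tree is therefore as powerful as hidden synchronisation of all components.
Example~\ref{ex:menus} shows that this fails for other processes.
We also obtain an exact answer in the setting of~\cite{AG19}.

\begin{corollary}
Let $\Act$ be partitioned over two components, with width $1$ and the hidden port $(\tau,\{1,2\})$.
A process has a decomposition iff its labels are single actions or $\tau$ and the following holds for every non-divergent state $t$.
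Whenever $t \step{a} t_1$ and $t \step{b} t_2$ for visible actions of different components, there is a state $u$ with $t_1 \step{b} u$ and $t_2 \step{a} u$.
\end{corollary}
\begin{proof}
Take one event per transition and place hidden events at $\{1,2\}$.
The only configurations with two events are the stated pairs, and M1 asks for $u$.
Conversely, every covering menu contains these pairs.
For divergent states, menus with one event suffice. \qed
\end{proof}

\section{Disconnected Architectures}\label{sec:islands}

Connectivity cannot be dropped from Theorem~\ref{thm:main}.
The process $\mathit{Alt}$ is locally decomposable without any hidden channel, yet component $2$ then never learns that $a$ has occurred.

In this section the width is $1$, each visible action $a$ has exactly one port $(a,L_a)$, and $T$ is a deterministic, $\tau$-free process labelled by single actions.
We write $t \cdot w$ for the state reached from $t$ by the word $w$, if it exists.
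Actions $a$ and $b$ are \emph{disjoint} iff $L_a \cap L_b = \emptyset$.
They are \emph{remote} iff no island meets both $L_a$ and $L_b$.

\begin{theorem}\label{thm:zielonka}
Under these assumptions, and for arbitrary hidden ports and links, $T$ has a decomposition iff it has a finite one, iff every state $t$ satisfies:
\begin{description}
\item[CON] if $a$ and $b$ are disjoint and $t \cdot a$ and $t \cdot b$ exist, then $t \cdot ab$ and $t \cdot ba$ exist and are equal;
\item[REM] if $a$ and $b$ are remote and $t \cdot ab$ exists, then $t \cdot b$ exists.
\end{description}
\end{theorem}
\begin{proof}
We add a reset letter for each island, and permit an action whenever $T$ permits it after its causal past.
By CON this defines a language to which Zielonka's theorem applies.
By REM, all actions of the current state are available once every island has been reset.
Lemma~\ref{lem:reset} then removes the resets.
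The details are in Appendix~\ref{app:zielonka}. \qed
\end{proof}

Both conditions can be checked in polynomial time.
If all islands are singletons, they amount to the two diamond conditions of Zielonka's theorem for prefix-closed languages~\cite{Muk02,SEM03}.
If there is one island, REM is vacuous.
In between, the language of $T$ need not be closed under commuting disjoint actions, and no coordinator need ever learn the global state.

The theorem identifies the hidden channels that are needed when each action belongs to one component.
Join components $i$ and $j$ whenever, in some state, an action of $i$ enables a previously disabled action of $j$.
A process satisfying CON has a decomposition iff each connected class of this graph lies within an island.

\section{Complexity}\label{sec:complexity}

\begin{theorem}\label{thm:complexity}
Given an explicit finite LTS and a connected architecture, deciding whether the minimised LTS has a decomposition is:
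\begin{enumerate}
\item in polynomial time for two components and width $1$;
\item NP-complete for every fixed number $k \geq 3$ of components;
\item NEXPTIME-complete if the number of components is part of the input.
\end{enumerate}
The lower bounds hold for $\tau$-free processes and width $1$, with every action belonging to one component, whichever connected hidden channels are used.
\end{theorem}
\begin{proof}
Minimise the LTS, and let $m$ be the resulting number of transitions.
It suffices to consider menus with at most $km$ events, which have at most $(km+1)^k$ configurations.
Guessing and checking these menus gives the upper bounds in (2) and (3).
The lower bounds are proved in Appendix~\ref{app:hardness}.

For (1), first check that every label is $\tau$ or a single action with a port.
This settles the divergent states.
For a non-divergent state $t$ we must choose one port for each transition.
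Location $\{1,2\}$ is chosen when available, since such an event occurs in no larger configuration.
Each other transition is placed at component $1$ or $2$, as far as the ports allow.
Transitions $t \step{\alpha} t_1$ and $t \step{\beta} t_2$ may be placed at different components iff some $u$ has $t_1 \opt{\beta} u$ and $t_2 \opt{\alpha} u$.
This is an instance of 2-SAT. \qed
\end{proof}

Unless $\mathrm{EXPTIME}=\mathrm{NEXPTIME}$, the size bound in Theorem~\ref{thm:main} cannot be made polynomial in $k$ as well.
Otherwise, for architectures without links, we could enumerate all networks of polynomial size and compare their compositions with $T$ in exponential time.

\section{Case Study: Multi-actions}\label{sec:case}

Flattening a parallel composition leaves evidence of its structure in the multi-actions.
We now ask how much synchronisation is needed to reproduce them when no architecture is prescribed.
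Let $\arch_{k,r}$ have $k$ components, width $k$, all links, and all ports whose location has at most $r$ members.
A process is \emph{$r$-distributable} iff it has a decomposition over $\arch_{k,r}$ for some $k$.

For $\tau$-free processes this is decidable by Theorem~\ref{thm:main}.
Indeed, covering a transition labelled $\alpha$ takes $|\alpha|$ events and thus at most $r|\alpha|$ components, which bounds the value of $k$ that must be considered.

\subsection{Asynchronous Components}

For $r=1$ the components interact by messages only.

\begin{corollary}
A deterministic, $\tau$-free process is $1$-distributable iff every state $t$ satisfies:
\begin{enumerate}
\item if $t \step{\alpha|\beta} t'$ with $\alpha$ and $\beta$ non-empty, then $t \step{\alpha} u \step{\beta} t'$ for some $u$;
\item there are sets $B_1,\ldots,B_n \subseteq \Act$ such that the labels of the transitions of $t$ are exactly the non-empty multi-sets obtained by taking at most one action from each $B_i$.
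\end{enumerate}
\end{corollary}
\begin{proof}
Given a menu covering all transitions of $t$, let $B_i$ contain the labels of its events at component $i$.
Then (2) follows from coverage and M1, and (1) follows by splitting a covering configuration.
Conversely, take an event labelled $a$ at component $i$ for each $a \in B_i$.
For non-empty $J$, let $F(J)$ be the $\ell(J)$-successor of $t$.
M1 follows from (1) and determinism.
Now apply Theorem~\ref{thm:main}. \qed
\end{proof}

Suppose that no label contains an action twice, and that actions which can occur together pairwise can occur together jointly.
Then (2) states that conflict between distinct enabled actions is transitive.
It fails exactly when $a|c$ and $b$ are possible while $a|b$ and $b|c$ are not.
This is the pattern $\mathsf{M}$ of~\cite{GGS13}.

\subsection{The Synchronisation Hierarchy}

Let $C_n = (a_1 \parallel b_1) + \cdots + (a_n \parallel b_n)$, where all actions are distinct.
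Its initial state has transitions $a_i$, $b_i$ and $a_i|b_i$.
After $a_i$ only $b_i$ is possible and vice versa, and after both the process deadlocks.

\begin{theorem}
$C_n$ is $r$-distributable iff $2n \leq \binom{2r}{r}$.
Hence, for every $r \geq 1$, some process is $(r+1)$-distributable but not $r$-distributable.
\end{theorem}
\begin{proof}
Only the initial state has more than one transition, so by Theorem~\ref{thm:main} it suffices to consider its menus.
A menu covering $a_i|b_i$ has events for $a_i$ and $b_i$ at disjoint locations $X_i$ and $Y_i$.
Locations with different indices intersect, since M1 would otherwise require a multi-action that $C_n$ lacks.
Bollob\'as's theorem~\cite{Bol65} states that a family of pairs $(U_j,V_j)$ of sets of size at most $r$, where $U_j \cap V_l = \emptyset$ iff $j=l$, has at most $\binom{2r}{r}$ members.
It applies to the $2n$ pairs $(X_i,Y_i)$ and $(Y_i,X_i)$.

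Conversely, choose $n$ different partitions of $\{1,\ldots,2r\}$ into two halves.
Place one event for $a_i$ and one for $b_i$ at the halves of the $i$th partition.
Two halves are disjoint only if they are complementary.
Thus the non-empty configurations correspond exactly to the initial transitions, and mapping them to their targets gives a covering menu. \qed
\end{proof}

For example, binary handshakes suffice for $C_3$.
They do not suffice for $C_4$, regardless of the number of components and the data they use.

\section{Conclusion}\label{sec:conclusion}

When hidden communication connects the components, a finite-state process can be decomposed modulo divergence-preserving branching bisimilarity exactly when it is locally decomposable.
This gives finite decompositions, tight complexity bounds and a strict synchronisation hierarchy.
For deterministic, $\tau$-free processes with interleaved actions at fixed locations, we also characterised decomposability for arbitrary hidden channels.

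We have not treated non-deterministic processes over disconnected architectures.
For use in state space exploration, the next step is to derive menus from the summands of a monolithic process without generating its states.

\begin{thebibliography}{99}

\bibitem{AG19} O.~al Duhaiby and J.F.~Groote. Distribution of behaviour into parallel communicating subsystems. In \emph{EXPRESS/SOS}, 2019. arXiv:1905.12963.

\bibitem{Bol65} B.~Bollob\'as. On generalized graphs. \emph{Acta Math. Acad. Sci. Hungar.}, 16, 1965.

\bibitem{BLB93} E.~Brinksma, R.~Langerak and P.~Broekroelofs. Functionality decomposition by compositional correctness preserving transformation. In \emph{CAV}, 1993.

\bibitem{CMT99} I.~Castellani, M.~Mukund and P.S.~Thiagarajan. Synthesizing distributed transition systems from global specifications. In \emph{FSTTCS}, 1999.

\bibitem{CL85} K.M.~Chandy and L.~Lamport. Distributed snapshots: determining global states of distributed systems. \emph{ACM Trans. Comput. Syst.}, 3(1), 1985.

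\bibitem{GGS13} R.J.~van Glabbeek, U.~Goltz and J.-W.~Schicke-Uffmann. On characterising distributability. \emph{Log. Methods Comput. Sci.}, 9(3), 2013.

\bibitem{GLT09} R.J.~van Glabbeek, B.~Luttik and N.~Tr\v{c}ka. Branching bisimilarity with explicit divergence. \emph{Fundam. Inform.}, 93(4), 2009.

\bibitem{GV90} J.F.~Groote and F.W.~Vaandrager. An efficient algorithm for branching bisimulation and stuttering equivalence. In \emph{ICALP}, 1990.

\bibitem{LV10} C.~Laneve and A.~Vitale. The expressive power of synchronizations. In \emph{LICS}, 2010.

\bibitem{LW20} M.~Laveaux and T.A.C.~Willemse. Decompositional minimisation of monolithic processes. arXiv:2012.06468, 2020.

\bibitem{Muk02} M.~Mukund. From global specifications to distributed implementations. In \emph{Synthesis and Control of Discrete Event Systems}. Kluwer, 2002.

\bibitem{PRA01} G.~Peterson, J.~Reif and S.~Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. \emph{Comput. Math. Appl.}, 41, 2001.

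\bibitem{SEM03} A.~\c{S}tef\u{a}nescu, J.~Esparza and A.~Muscholl. Synthesis of distributed algorithms using asynchronous automata. In \emph{CONCUR}, 2003.

\bibitem{Vog99} W.~Vogler. Concurrent implementation of asynchronous transition systems. In \emph{Application and Theory of Petri Nets}, 1999.

\bibitem{Zie87} W.~Zielonka. Notes on finite asynchronous automata. \emph{RAIRO Theor. Inform. Appl.}, 21(2), 1987.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:reset}}\label{app:reset}

Let $N$ be the network with resets and $f$ its abstraction.
We call the rules of $N$ \emph{ordinary}.

\paragraph{The protocol.}
Each component $i$ keeps its local state $q_i$ of $N$ and two flags, \emph{locked} and \emph{stopped}, which are initially unset.
Ordinary rules act on the $q_i$ as before, but require all participants to be unlocked.
In each island, one member also acts as coordinator and keeps a table of reports, which is initially empty.
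We add the following rules at the ports $(\tau,\{i\})$.
\begin{description}
\item[P1] If $i$ is unlocked, and $q_i$ is dirty or $i$ is stopped, then $i$ becomes locked and sends $\mathsf{report}(i,q_i)$ to the coordinator.
\item[P2] If $i$ is not stopped, it can consume a $\mathsf{stop}$ and become stopped.
\item[P3] The coordinator consumes a report and enters it in the table. If the table was empty, it sends $\mathsf{stop}$ to every member of the island.
\item[P4] If the table has a report from every member, the coordinator chooses a reset $(q'_i)_i$ of the reported tuple, sends $\mathsf{go}(q'_i)$ to each member $i$, and empties the table.
\item[P5] If $i$ is locked and stopped, it can consume $\mathsf{go}(q)$, set $q_i$ to $q$ and unset both flags.
\end{description}

A message is put in a local store of its sender and forwarded along a fixed path of neighbours to the store of its addressee.
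A hop over a link consists of a local send rule and a local receive rule.
A hop within a hidden port is one rule of that port, which moves the message between two stores and changes nothing else.
Forwarding is possible regardless of the flags.
P1--P5 and forwarding are the \emph{protocol moves}.
A message is \emph{in transit} from the time it is sent until P2, P3 or P5 consumes it.

\paragraph{Invariants.}
Fix an island.
Its $n$th \emph{round} ends with the $n$th P4, and the $n$th \emph{cycle} of member $i$ ends with its $n$th P5.
A completed cycle contains exactly one P1 and one P2.
A completed round sends exactly one $\mathsf{stop}$ and one $\mathsf{go}$ to each member.
Cycle $n$ therefore cannot end before round $n$.
By induction, round $n$ collects exactly the reports sent in the cycles numbered $n$, and during round $n$ every member is in cycle $n-1$ or $n$.
We obtain three facts.
\begin{enumerate}
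\item For each member, at most one report, one $\mathsf{go}$ and two $\mathsf{stop}$ messages are in transit.
\item No $\mathsf{go}$ is in transit to an unlocked member.
When the table is full, all members are locked, no $\mathsf{go}$ is in transit, and the table holds the current values $q_i$.
\item The first report entered in round $n$ is dirty.
When it was sent, its sender had been sent only $n-1$ $\mathsf{stop}$ messages and had consumed them in earlier cycles, so it was not stopped.
\end{enumerate}
By (1), stores of capacity $4k$ suffice.
The new network is thus finite, and of polynomial size for fixed $k$.

For a reachable state $p$, define a global state $g(p)$ of $N$ as follows.
Its $i$th entry is $q$ if $\mathsf{go}(q)$ is in transit to $i$, and $q_i$ otherwise.
By (2), ordinary rules act on $g(p)$ as they do in $N$, and P4 acts as a reset.
All other protocol moves leave $g(p)$ unchanged.
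In particular, $g(p)$ is reachable in $N$.
By (3), P4 is therefore enabled whenever the table is full.
Since resets are inert, no protocol move changes $f(g(p))$.

\paragraph{Quiet states.}
A state is \emph{quiet} iff all flags are unset, all tables are empty and no message is in transit.
Protocol moves lead from any reachable state to a quiet one.
To see this, treat the islands in turn.
First let all members that are still in the previous cycle finish it, for which the messages have already been sent.
If no report of the current round has been sent, the island is now quiet.
Otherwise, make sure that one report is entered, let all members perform their outstanding P2 and P1, enter the remaining reports, and finish with P4 and P5.

From a quiet state $p$, every ordinary step of $g(p)$ is available and leads to a quiet state.
Every reset of $g(p)$ can be realised by one round, started by a dirty member, which again ends in a quiet state.
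Hence every path of $N$ from $g(p)$ can be simulated.

\paragraph{The abstraction.}
We check that $f \circ g$ is an abstraction.
It preserves the initial state.
In any step, we can fire the ordinary rules first, as one step, and the protocol moves afterwards.
The latter change neither the label nor the value of $f \circ g$, so A1 is inherited from $f$.
For A2, first move inertly to a quiet state and then simulate the path that A2 provides in $N$.
In the same way, $p$ has an infinite inert path if $f(g(p))$ is divergent.

Conversely, each round and each cycle accounts for boundedly many protocol moves.
An infinite inert path from $p$ thus contains infinitely many ordinary rules or P4 moves.
Its image is an infinite inert path of $N$ from $g(p)$, so $f(g(p))$ is divergent.
This proves A3, and Lemma~\ref{lem:abstraction} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:zielonka}}\label{app:zielonka}

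\paragraph{Necessity.}
CON follows from Lemma~\ref{lem:necessary}, M1 and determinism.
For REM, let $f$ be an abstraction.
As $T$ is $\tau$-free, all hidden steps are inert.
If $t \cdot ab$ exists, then by A2 some preimage $p$ of $t$ can fire an $a$-rule, then a sequence of hidden rules, and then a $b$-rule.
Let $U$ be the union of the islands that meet $L_b$.
A hidden rule affects only one island, including its mailboxes, and the $a$-rule affects nothing in $U$.
We can thus delete the $a$-rule and all hidden rules outside $U$, and fire the remaining sequence from $p$.
By A1, $t \cdot b$ exists.

\paragraph{Sufficiency.}
We use the following form of Zielonka's theorem~\cite{Zie87,Muk02,SEM03}.
Let each letter of a finite alphabet have a non-empty location, and let $\mathcal{L}$ be a non-empty, regular, prefix-closed language.
Suppose that for all letters $c,d$ with disjoint locations:
\begin{itemize}
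\item $vcdw \in \mathcal{L}$ implies $vdcw \in \mathcal{L}$, and
\item $wc, wd \in \mathcal{L}$ implies $wcd \in \mathcal{L}$.
\end{itemize}
Then $\mathcal{L}$ is the set of runs of a finite deterministic asynchronous automaton.
In our terms, this is a finite network of width $1$ without messages or hidden rules, with at most one rule for each letter and source tuple.

Extend $\Act$ by a letter $s_I$ with location $I$ for each island $I$, and put $t \cdot s_I = t$.
CON then holds for all letters with disjoint locations.
Order the positions of a word by the reflexive, transitive closure of the relation ``$x$ precedes $y$ and their locations intersect''.
Let $\past{x}$ be the set of positions below or equal to $x$.
Let $t_0$ be the initial state of $T$.
Define $\mathcal{L}$ as the set of words $w$ such that, for every position $x$ with a letter from $\Act$, the subword of $w$ on $\past{x}$ can be executed from $t_0$.

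\medskip\noindent\emph{Claim 1.}
If $w \in \mathcal{L}$ and $D$ is a downward closed set of its positions, then all linearisations of $D$ can be executed from $t_0$ and lead to the same state $t_D$.

\medskip
We use induction on $|D|$, the empty case being trivial.
A linearisation of $D$ ends in a maximal position $x$, and its earlier part leads to $t_{D-x}$.
We identify positions with their letters.
If $x$ is the only maximal position, then $D=\past{x}$.
In that case $t_{D-x} \cdot x$ exists, by the definition of $\mathcal{L}$ or because $x$ is some $s_I$.
If $x$ and $y$ are different maximal positions, then their locations are disjoint.
With $u=t_{D-x-y}$ we have $t_{D-x}=u \cdot y$ and $t_{D-y}=u \cdot x$.
By CON, $t_{D-x} \cdot x$ and $t_{D-y} \cdot y$ exist and are equal.
This proves the claim.

The language $\mathcal{L}$ is non-empty and prefix-closed.
By Claim~1 it is closed under swapping adjacent letters with disjoint locations.
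The second closure condition holds because $d$ has the same past in $wcd$ as in $wd$.

For regularity, let $P$ be a set of components.
Let $\view_P(w)$ be the subword of $w$ on the union of all $\past{x}$ for which the location of $x$ meets $P$.
Then
\[
\view_P(wc)=
\begin{cases}
\view_{P \cup L_c}(w)\,c & \text{if } L_c \cap P \neq \emptyset,\\
\view_P(w) & \text{otherwise.}
\end{cases}
\]
A finite automaton can therefore maintain $t_0 \cdot \view_P(w)$, or the fact that it does not exist, for all $P$.
On reading $a \in \Act$ it checks that $t_0 \cdot \view_{L_a}(w)\,a$ exists.
So Zielonka's theorem gives an automaton $Z$ whose runs are $\mathcal{L}$.

Call $w$ \emph{clean} iff, for every island $I$, each letter from $\Act$ in $w$ whose location meets $I$ is followed later in $w$ by $s_I$.

\medskip\noindent\emph{Claim 2.}
If $w \in \mathcal{L}$ is clean, $a \in \Act$ and $t_0 \cdot wa$ exists, then $wa \in \mathcal{L}$.

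\medskip
Let $x$ be the last position of $wa$, and let $D=\past{x}-x$.
If an action in $w$ is not remote from $a$, then some island $I$ meets both locations.
A later $s_I$ lies between the two in the order, so that position is in $D$.
By Claim~1, $t_0 \cdot w = t_D \cdot v$ for a word $v$ of actions remote from $a$.
Applying REM to the letters of $v$ from right to left shows that $t_D \cdot a$ exists.
This proves the claim.

Appending $s_I$ never leaves $\mathcal{L}$, and appending all $s_I$ makes a word clean.
By the two claims, the continuations of $w \in \mathcal{L}$, with the letters $s_I$ erased, are exactly the words executable from $t_0 \cdot w$.
Different states of a deterministic, $\tau$-free process execute different sets of words.
Hence the state of $Z$ after $w$ determines $t_0 \cdot w$, which defines a map $f$.

Give each component of $Z$ a dirty bit, which is initially unset and is set by every action from $\Act$ in which it takes part.
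Turn the $s_I$-rules into resets that require a dirty member of $I$ and clear all bits in $I$.
Since $s_I$ is enabled in every reachable state of $Z$, this is a network with resets.
Its resets are inert under $f$, and A1 holds by Claim~1.
For A2, reset all dirty islands and apply Claim~2.
An inert path contains at most one reset per island, which gives A3.
Lemma~\ref{lem:reset} now yields a finite decomposition. \qed

\section{Proof of the Lower Bounds in Theorem~\ref{thm:complexity}}\label{app:hardness}

A \emph{dependency quantified Boolean formula} has the form
\[
\forall x_1 \ldots x_n\ \exists y_1(D_1) \ldots \exists y_q(D_q).\ \varphi ,
\]
where $D_j \subseteq \{x_1,\ldots,x_n\}$ and $\varphi$ is in 3-CNF.
It is true iff each $y_j$ can be replaced by a Boolean function of $D_j$ so that $\varphi$ becomes valid.
Deciding truth is NEXPTIME-complete~\cite{PRA01}, where 3-CNF is obtained by adding existential variables that depend on all $x_i$.
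For $n=0$ the problem is 3-SAT.
We say that $y_j$ depends on the members of $D_j$, and that $x_i$ depends only on itself.

We construct in polynomial time a $\tau$-free process over $n+3$ components, with width $1$, that is locally decomposable iff the formula is true.
By Theorem~\ref{thm:main} this proves both lower bounds, since idle components can be added.

\paragraph{The process.}
Component $j \in \{1,2,3\}$ has an action $b_j$, and component $3+i$ has an action $a_i$.
These are the \emph{main} actions.

A \emph{selection} $u$ has three entries, each of which may be blank: a variable, a clause, and the symbol $\mathsf{on}$.
If the third entry is blank, the \emph{scope} of $u$ is empty.
Otherwise it consists of the selected variable and the variables of the selected clause, as far as these are present.
A \emph{core state} is a pair $(u,\nu)$, where $\nu$ is an assignment to the scope that satisfies the selected clause whenever the second and third entries are both filled.
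The initial state $t_0$ has only blank entries.
The transitions between core states are:
\begin{itemize}
\item $(u,\nu) \step{b_j} (u',\nu')$ iff $u'$ results from filling the blank entry $j$ of $u$, and $\nu'$ extends $\nu$;
\item $(u,\nu) \step{a_i} (u,\nu')$ iff $\nu$ and $\nu'$ agree on the variables that do not depend on $x_i$ and, if $x_i$ is in the scope, $\nu(x_i)=0$ and $\nu'(x_i)=1$.
\end{itemize}

Number the core states other than $t_0$ by $4,\ldots,N$.
Add \emph{marker states} $m_1,\ldots,m_N$, and actions $o_1,\ldots,o_N$ of component $1$.
For all $j \leq i$, the marker $m_i$ has a transition to $m_j$ under every main action and every $o_l$ with $l \geq i$.
The core state numbered $i$ has transitions, under every main action, to $m_i$ and to each $m_j$ such that its entry $j \in \{1,2,3\}$ is filled.

All states are reachable.
Markers enable different non-empty sets of actions $o_l$, and core states enable none.
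A core state is identified by its marker successor with index at least $4$, or by having none.
So the states are pairwise inequivalent and we have a process.

\paragraph{States other than $t_0$.}
Take one event per transition, map singletons to the targets, and map all larger configurations to one marker $m_j$.
For a marker state take $j=1$.
For a core state let $j$ be its first filled entry.
In both cases $m_j$ and every successor of the state have a transition to $m_j$ under each action that the state enables.
Hence M1 holds, and this menu covers all transitions.

\paragraph{The state $t_0$.}
This state has one $b_j$-transition for each way to fill entry $j$, and an $a_i$-loop for each $i$.
A covering menu can be restricted to one event per transition.
Its configurations are then the pairs $(X,u)$ of a set $X \subseteq \{1,\ldots,n\}$ and a selection $u$.

Suppose that the formula is true.
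Let $\nu_X$ set $x_i$ to $1$ iff $i \in X$, and set the $y_j$ according to the witnessing functions.
Define $F(X,u)=(u,\nu)$, where $\nu$ is the restriction of $\nu_X$ to the scope of $u$.
This satisfies M1 and covers all transitions of $t_0$.

Conversely, let $F$ belong to a covering menu.
We show by induction on the size of a configuration $J=(X,u)$ that $F(J)$ is a core state with selection $u$.
For sizes $0$ and $1$ this is given.
For larger $J$, the state $F(J)$ is a successor of every $F(J \setminus \{e\})$, under the label of $e$.
If it is a core state, then its selection is therefore $u$.
Suppose that it is a marker $m_j$.
Then $u$ has a filled entry, because $t_0$ has no marker successor.
\begin{itemize}
\item If $j \leq 3$, then all $F(J \setminus \{e\})$ have entry $j$ filled.
So $J$ contains a $b_j$-event, but removing that event leaves entry $j$ blank.
\item If $j \geq 4$, then all $F(J \setminus \{e\})$ are the same core state.
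But removing a $b$-event and removing any other event give different selections.
\end{itemize}
Both cases are contradictory, which completes the induction.

For a variable $z$, let $z(X)$ be its value in $F(X,(z,-,\mathsf{on}))$.
By the $a_i$-transitions, $x_i(X)=1$ iff $i \in X$, and $y_j(X)$ is a function of the variables in $D_j$.
For a clause $C$ and a variable $z$ of $C$, the assignment in $F(X,(z,C,\mathsf{on}))$ extends those in $F(X,(z,-,\mathsf{on}))$ and $F(X,(-,C,\mathsf{on}))$.
The last of these satisfies $C$.
Thus the values $z(X)$ satisfy every clause for every $X$, and the formula is true. \qed

\end{document}
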